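# A Short Proof of the CASPR Regret Bound through Averaging Axes Preconditioners

Claude

*Autonomous unpublished manuscript*

## Abstract

CASPR (Duvvuri et al., 2024) preconditions a matrix-shaped parameter with a squared Kronecker sum, and its main theorem is a regret bound at least as tight as the original bound for Shampoo. The published proof compares CASPR with full-matrix Adagrad, using a rank-dependent Loewner inequality, monotonicity of the matrix geometric mean, and a be-the-leader argument. We give a proof that needs none of these. We compare CASPR with the average of its two axes preconditioners, and the gradient term is then controlled by one telescoping identity and one trace inequality. The proof is self-contained and recovers the theorem with its original step size and constants. It also shows that the rank factor $\sqrt r$ disappears when the step size is chosen independently of the rank.

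## 1 Introduction

Full-matrix Adagrad (Duchi et al., 2011) needs an $mn\times mn$ statistic to precondition an $m\times n$ parameter. Shampoo (Gupta et al., 2018) and CASPR (Duvvuri et al., 2024) keep only an $m\times m$ statistic $L_t$ and an $n\times n$ statistic $R_t$. Theorem 4.1 of Duvvuri et al. (2024) bounds the regret of CASPR by $\sqrt{2r}\,D\operatorname{tr}(X_T^{-1})$. Here $X_T$ is the final preconditioner, $r$ is the largest rank of a gradient, and $D$ bounds the distance from the iterates to the comparator.

The work in that theorem lies in bounding $\sum_t g_t^\top X_tg_t$, where $g_t$ is the vectorized gradient. The published argument passes from $X_t$ to the full-matrix statistic and back, paying a factor $\sqrt r$ in each direction. We stay with the two statistics that the algorithm stores, and prove

$$
\sum_{t=1}^T g_t^\top X_tg_t\;\le\;\operatorname{tr}(L_T^{1/2})+\operatorname{tr}(R_T^{1/2})\;\le\;2\operatorname{tr}(X_T^{-1}). \tag{1}
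$$

The first inequality comes from completing squares. The second holds because $L_T$ and $R_T$ are built from the same gradients, so that no eigenvalue of one exceeds the trace of the other.

**Contributions**: We obtain the CASPR theorem from (1) and the usual regret decomposition for preconditioned gradient descent. The step we believe to be new is the second inequality of (1) (Lemma 3.2). Since the rank does not appear in (1), the same argument gives the stronger bound $\sqrt2\,D\operatorname{tr}(X_T^{-1})$.

**Notation and Standard Matrix Facts.** We write $A\preceq B$ when $B-A$ is positive semidefinite, and $\|u\|_A^2=u^\top Au$. The spectral and Frobenius norms are $\|\cdot\|_2$ and $\|\cdot\|_F$. Row-major vectorization satisfies $(A\otimes B^\top)\overline{\operatorname{vec}}(G)=\overline{\operatorname{vec}}(AGB)$. Kronecker products are multiplied and inverted factor by factor, and $\operatorname{tr}(A\otimes B)=\operatorname{tr}(A)\operatorname{tr}(B)$. We use three textbook facts, whose proofs are recalled in Appendix A.1:

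- (a) If $0\prec B\preceq A$, then $A^{-1}\preceq B^{-1}$.
- (b) If $0\prec B\preceq A$, then $B^{1/2}\preceq A^{1/2}$.
- (c) If $0\preceq B\preceq A$ and $0\preceq B'\preceq A'$, then $B\otimes B'\preceq A\otimes A'$.

## 2 Related Work

**Comparison with full-matrix Adagrad.** Gupta et al. (2018) introduced this route to analyze Shampoo. Anil et al. (2020) followed it for other exponents, and Duvvuri et al. (2024) followed it for CASPR. The last of these is the only earlier proof of the CASPR theorem that we know. We keep three of its elementary parts: the expression of CASPR through an arithmetic and a geometric mean, the monotonicity of the preconditioners in time, and the standard regret decomposition (see also Hazan, 2016).

**One-sided methods.** Xie et al. (2025) and An et al. (2025) analyze preconditioning along a single axis and obtain guarantees in terms of $\operatorname{tr}(L_T^{1/2})$. Our Lemma 3.1 is the gradient estimate behind such guarantees, and is a matrix version of Lemma 10 of Duchi et al. (2011). We include a direct proof and claim no novelty for it.

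**Rank-free analyses of Shampoo.** The closest work is Theorem C.1 of Jiang et al. (2026). It removes $\sqrt r$ from the regret of two-sided Shampoo, with a bound involving the operator-norm diameter and $(\operatorname{tr}(L_T^{1/2})\operatorname{tr}(R_T^{1/2}))^{1/2}$. Li et al. (2026) use $\operatorname{tr}(L_t^{1/2})+\operatorname{tr}(R_t^{1/2})$ in a nonconvex analysis of Shampoo. The idea of controlling a two-sided method by one-axis traces is therefore already in the literature. Those results concern Kronecker products, whose traces factor. CASPR has different iterates, and its target $\operatorname{tr}(X_T^{-1})$ lies below Shampoo's and does not factor. Lemma 3.2 supplies the link to this target.

## 3 Averaging the Axes Preconditioners

Fix a damping parameter $\epsilon>0$. For gradients $G_1,\dots,G_T\in\mathbb R^{m\times n}$, put $g_t=\overline{\operatorname{vec}}(G_t)$ and

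$$
L_t=\epsilon I_m+\sum_{s=1}^tG_sG_s^\top,\qquad R_t=\epsilon I_n+\sum_{s=1}^tG_s^\top G_s .
$$

These are the matrices $\tilde L_t,\tilde R_t$ of Duvvuri et al. (2024). With $w_t=\overline{\operatorname{vec}}(W_t)$, the CASPR iteration is

$$
X_t=\Big(\big(L_t^{-1/4}\otimes I_n+I_m\otimes R_t^{-1/4}\big)/2\Big)^2,\qquad w_{t+1}=w_t-\eta X_tg_t. \tag{2}
$$

This is the update analyzed in their proof. Appendix A.3 discusses a scaling difference in their pseudocode.

Define the arithmetic mean of the two axes preconditioners, and the Shampoo preconditioner, by

$$
X_t^{am}=\tfrac12\big(L_t^{-1/2}\otimes I_n+I_m\otimes R_t^{-1/2}\big),\qquad X_t^{sh}=L_t^{-1/4}\otimes R_t^{-1/4}.
$$

Their difference is $X_t^{am}-X_t^{sh}=\tfrac12(L_t^{-1/4}\otimes I_n-I_m\otimes R_t^{-1/4})^2\succeq0$. Expanding the square in (2) therefore gives

$$
X_t=\tfrac12\big(X_t^{am}+X_t^{sh}\big),\qquad 0\prec X_t^{sh}\preceq X_t\preceq X_t^{am}. \tag{3}
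$$

The upper bound in (3) yields both halves of (1). For the first half, it lets us treat each axis separately.

**Lemma 3.1** (gradient term). $\displaystyle\sum_{t=1}^Tg_t^\top X_tg_t\le\operatorname{tr}(L_T^{1/2})+\operatorname{tr}(R_T^{1/2})$.

*Proof.* By (3),

$$
g_t^\top X_tg_t\le\tfrac12\operatorname{tr}\big(L_t^{-1/2}G_tG_t^\top\big)+\tfrac12\operatorname{tr}\big(R_t^{-1/2}G_t^\top G_t\big).
$$

Each trace on the right has the form $\operatorname{tr}(A^{-1}(A^2-B^2))$, where $(A,B)$ is $(L_t^{1/2},L_{t-1}^{1/2})$ or $(R_t^{1/2},R_{t-1}^{1/2})$. Completing the square,

$$
\operatorname{tr}\big(A^{-1}(A^2-B^2)\big)=2\operatorname{tr}(A-B)-\operatorname{tr}\big((A-B)A^{-1}(A-B)\big)\le2\operatorname{tr}(A-B).
$$

The sum over $t$ telescopes, and we discard the negative terms $-\operatorname{tr}(L_0^{1/2})$ and $-\operatorname{tr}(R_0^{1/2})$. $\square$

For the second half, we bound the Kronecker sum by a Kronecker product, which is easy to invert.

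**Lemma 3.2** (trace comparison). $\operatorname{tr}(X_T^{-1})\ge\max\{\operatorname{tr}(L_T^{1/2}),\operatorname{tr}(R_T^{1/2})\}$.

*Proof.* Let $c=(\epsilon+\sum_{t=1}^T\|G_t\|_F^2)^{1/2}$. All eigenvalues of $L_T$ and $R_T$ are at most $c^2$, so $I_m\preceq cL_T^{-1/2}$ and $I_n\preceq cR_T^{-1/2}$. Substituting these for the identity factors in $X_T^{am}$ gives

$$
X_T\preceq X_T^{am}\preceq c\,L_T^{-1/2}\otimes R_T^{-1/2}.
$$

Inverting and taking traces,

$$
\operatorname{tr}(X_T^{-1})\ge\operatorname{tr}(L_T^{1/2})\operatorname{tr}(R_T^{1/2})/c.
$$

Both traces on the right are at least $c$, because $(\operatorname{tr}(L_T^{1/2}))^2\ge\operatorname{tr}(L_T)\ge c^2$, and likewise for $R_T$. $\square$

### 3.1 Comparison with the Original Argument

The two lemmas establish (1). Duvvuri et al. (2024) reach the weaker estimate $\sum_tg_t^\top X_tg_t\le2r\operatorname{tr}(X_T^{-1})$ in five steps:

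1. A singular value decomposition of each gradient gives $g_tg_t^\top\preceq r\,G_tG_t^\top\otimes I_n$, and its analogue for the other axis.
2. A cited monotonicity theorem for matrix geometric means (their Lemma A.4) turns these into a comparison with full-matrix Adagrad (their Lemma 3.3).
3. A cited be-the-leader inequality (their Lemma A.9) bounds the full-matrix sum.
4. An optimization over positive definite matrices identifies the leader in that inequality.
5. The comparison in step 2 is applied again to return to $X_T$.

None of these steps occurs in our proof, and we invoke no outside result in their place.

## 4 Convergence Guarantees

In round $t$ the learner plays $W_t$, suffers a convex loss $f_t(W_t)$, and observes a gradient or subgradient $G_t$ of $f_t$ at $W_t$. Its regret against $W^*$ is $\operatorname{Reg}_T=\sum_{t=1}^T(f_t(W_t)-f_t(W^*))$.

**Theorem 4.1** (regret of CASPR). *Let $f_1,\dots,f_T:\mathbb R^{m\times n}\to\mathbb R$ be convex, and let $W_t$ follow (2) with any $\eta>0$. Let $W^*\in\mathbb R^{m\times n}$ and $D>0$ satisfy $\max_{t\le T}\|W_t-W^*\|_F\le D$. Then*

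$$
\operatorname{Reg}_T\le\Big(\frac{D^2}{2\eta}+\eta\Big)\operatorname{tr}(X_T^{-1}). \tag{4}
$$

*In particular, if $\eta=D/\sqrt{2r}$ for any real $r\ge1$, then*

$$
\begin{aligned}
\operatorname{Reg}_T&\le\sqrt{2r}\,D\operatorname{tr}\Big(\big((L_T^{-1/4}\otimes I_n+I_m\otimes R_T^{-1/4})/2\big)^{-2}\Big)\\
&\le\sqrt{2r}\,D\operatorname{tr}\big(L_T^{1/4}\otimes R_T^{1/4}\big).
\end{aligned} \tag{5}
$$

*If also $\|G_t\|_2\le G$ for all $t$, the last expression is at most $\sqrt{2r}\,D\,mn\sqrt{\epsilon+TG^2}=\mathcal O(\sqrt T)$.*

Appendix A.2 derives the theorem from (1). The choice $r=\max_t\operatorname{rank}(G_t)$ gives Theorem 4.1 of Duvvuri et al. (2024). This rank is at least one unless every gradient vanishes, in which case the regret is nonpositive. As in their statement, the $\mathcal O(\cdot)$ treats $D$ as a constant.

The choice $r=1$ is permitted whatever the ranks of the gradients are. Thus the step size $\eta=D/\sqrt2$ gives $\operatorname{Reg}_T\le\sqrt2\,D\operatorname{tr}(X_T^{-1})$.

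## 5 Conclusions and Future Work

The bound (4) rests on two properties of the CASPR preconditioner: it is nonincreasing in time, and it lies below the average of the axes preconditioners. The same proof applies to any positive definite sequence with these properties, including $X_t^{sh}$ and $X_t^{am}$. A natural next question is how far the Frobenius distance $D$ can be replaced by a spectral-norm distance, as Jiang et al. (2026) do for Shampoo.

## A Appendix

### A.1 Proofs of the Standard Matrix Facts

(a) The eigenvalues of $A^{-1/2}BA^{-1/2}$ lie in $(0,1]$, so its inverse satisfies $A^{1/2}B^{-1}A^{1/2}\succeq I$. Multiply on both sides by $A^{-1/2}$.

(b) Let $v$ be an eigenvector of $E=A^{1/2}-B^{1/2}$ with eigenvalue $\mu$. Since $A-B=A^{1/2}E+EB^{1/2}$, we have $0\le v^\top(A-B)v=\mu\,v^\top(A^{1/2}+B^{1/2})v$. Hence $\mu\ge0$.

(c) We have $A\otimes A'-B\otimes B'=(A-B)\otimes A'+B\otimes(A'-B')$, and $P\otimes Q=(P^{1/2}\otimes Q^{1/2})^2\succeq0$ whenever $P,Q\succeq0$. $\square$

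### A.2 Regret Bound Analysis

***Proof of Theorem 4.1.*** The sequences $L_t$ and $R_t$ are nondecreasing in Loewner order. By (b) and (a), their powers $-1/2$ and $-1/4$ are nonincreasing. By (c), so is $X_t=\tfrac12(X_t^{am}+X_t^{sh})$. Setting $H_t=X_t^{-1}$ for $t\ge1$ and $H_0=0$, we get $H_t-H_{t-1}\succeq0$.

Let $z_t=\overline{\operatorname{vec}}(W_t-W^*)$, so that $z_{t+1}=z_t-\eta X_tg_t$. Convexity and expansion of $\|z_{t+1}\|_{H_t}^2$ give

$$
2\eta\big(f_t(W_t)-f_t(W^*)\big)\le2\eta\,g_t^\top z_t=\|z_t\|_{H_t}^2-\|z_{t+1}\|_{H_t}^2+\eta^2g_t^\top X_tg_t .
$$

Sum over $t$ and drop $-\|z_{T+1}\|_{H_T}^2$. Then apply (1) and the inequality $z^\top Mz\le\|z\|_2^2\operatorname{tr}(M)$ for $M\succeq0$:

$$
\begin{aligned}
2\eta\operatorname{Reg}_T&\le\sum_{t=1}^Tz_t^\top(H_t-H_{t-1})z_t+\eta^2\sum_{t=1}^Tg_t^\top X_tg_t\\
&\le D^2\operatorname{tr}(H_T)+2\eta^2\operatorname{tr}(H_T).
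\end{aligned}
$$

This proves (4). For $\eta=D/\sqrt{2r}$ with $r\ge1$, the coefficient in (4) equals $(r+1)D/\sqrt{2r}\le\sqrt{2r}\,D$, which is the first inequality of (5). The second follows by inverting $X_T^{sh}\preceq X_T$ from (3) and taking traces.

Finally, if $\|G_t\|_2\le G$ for all $t$, every eigenvalue of $L_T$ and $R_T$ is at most $\epsilon+TG^2$. Hence $\operatorname{tr}(L_T^{1/4})\operatorname{tr}(R_T^{1/4})\le mn\sqrt{\epsilon+TG^2}$. $\square$

### A.3 Normalization of the Step Size

The vector update, the matrix update and the regret proof of Duvvuri et al. (2024) all use (2). Their Algorithm 1 omits the factor $1/4$, so it runs (2) with step size $4\eta$. Bound (4) covers that version after replacing $\eta$ by $4\eta$.

The value $\eta=D/\sqrt{2r}$ in their theorem has to be read in the normalization (2). To see this, take $m=n=\epsilon=1$, $T=3$ and $f_t(w)=2^{(t-1)/2}|w-1|$. With $\eta=1/\sqrt2$ and no factor $1/4$, the iterates are $0,2,0$, so $W^*=D=r=1$. The regret is then $3+\sqrt2$, whereas the right side of (5) equals $4$.
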